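# Best and worst Hamiltonians for interpolatory model reduction of port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive transfer function has many port-Hamiltonian realizations, and structure-preserving interpolation depends on which one is used. We determine which reduced models can result. A stable minimal interpolant is obtained from some realization if and only if it is passive and its required supply dominates the available storage of the full model. We apply this criterion to the iteration IRKA-PH, for $m$-port transfer functions that satisfy a uniform strict passivity bound and a uniform analyticity bound. If an unstructured model of order $r$ has a sufficiently small $\mathcal H_2$ error $\varepsilon$, then for a suitable realization IRKA-PH has a locally attracting fixed point of order at most $r+m$ with error at most $(1+o(1))\varepsilon$. For another realization of the same transfer function, every fixed point of order at most $r+m$ is close to the zero system. These realizations contain auxiliary states. For single-port systems of sufficiently large degree, both extremes also occur on the minimal state space.

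## 1. Introduction

Port-Hamiltonian models carry an energy function, and structure-preserving reduction methods use it as an inner product. Gugercin, Polyuga, Beattie and van der Schaft [10] showed that orthogonal projection in this inner product onto a tangential rational Krylov subspace gives a port-Hamiltonian interpolant. To select the subspace they proposed IRKA-PH, a one-sided version of the Iterative Rational Krylov Algorithm [9]. Its fixed points satisfy one of the three first-order conditions for $\mathcal H_2$ optimality. The other two follow from a range condition, which holds when $J=0$ but typically fails. Mlinarić, Benner and Gugercin [12] derived optimality conditions for the structured problem, and noted that it remained unsettled whether iterations such as IRKA-PH can achieve $\mathcal H_2$ optimality.

The energy function is not determined by the transfer function. Breiten, Morandin and Schulze [4] used this freedom to improve error bounds for balancing. Breiten and Unger [5] proved that the smallest Hamiltonian minimizes the Hankel singular values of the spectral factor, and observed numerically that it greatly improves IRKA-PH. Families of port-Hamiltonian interpolants are parametrized in [3, 11]. Without structure, Gallivan, Vandendorpe and Van Dooren [8] showed that projection can produce essentially any single-input/single-output reduced model. To our knowledge, the corresponding question for the projection of [10] has not been asked: *which reduced models can it produce as the Hamiltonian varies?*

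The goal of this work is to answer that question and to deduce how accurate IRKA-PH can be. The answer is a single matrix inequality, valid for every asymptotically stable port-Hamiltonian system. Under uniform strict passivity and analyticity bounds, and at small tolerances, it implies that the two omitted optimality conditions need cost only $m$ states and a factor $1+o(1)$. In the other direction, every transfer function has realizations on which IRKA-PH has no useful fixed point up to a prescribed order. The favorable realization is built from a good approximant, so these results describe the reach of the method and do not provide a new algorithm.

Section 2 reviews the projection and the iteration. Section 3 proves the criterion. The best and worst realizations are constructed in Section 4, and the auxiliary states are removed in Section 5. Section 6 contains two examples.

## 2. Interpolatory reduction of port-Hamiltonian systems

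Transfer functions are real, rational, strictly proper and asymptotically stable, unless stated otherwise. For functions, $\|\cdot\|$ is the $\mathcal H_2$ or $L^2$ norm. For matrices it is the spectral norm.

### 2.1 Port-Hamiltonian realizations

A *realization* of the $m\times m$ transfer function $G(s)=C(sI-A)^{-1}B$ will mean a quadruple $(A,B,C,Q)$, not necessarily minimal, with $A$ Hurwitz, $Q=Q^T>0$ and

$$A^TQ+QA=-\Lambda^T\Lambda\le 0,\qquad QB=C^T. \tag{1}$$

Splitting $AQ^{-1}=J-R$ into skew-symmetric and symmetric parts gives the port-Hamiltonian form used in [10]. The *spectral factor* $W(s)=\Lambda(sI-A)^{-1}B$ satisfies $\|W\|^2=\operatorname{tr}CB$ and

$$W(i\omega)^*W(i\omega)=\Phi(\omega):=G(i\omega)+G(i\omega)^*.$$

We use the following classical facts [1, 15, 16]. Let $A$ be Hurwitz and $(A,B)$ controllable. Then (1) has a symmetric solution if and only if $G$ is passive, that is, $\Phi\ge0$. The solutions form a compact convex set. Its least element $Q_-\ge0$ is the *available storage* and its greatest element $Q_+$ is the *required supply*:

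$$x^TQ_-x=\sup_{x(0)=x}\Big(-2\int_0^\infty u^Ty\,dt\Big),\qquad x^TQ_+x=\inf_{x(-\infty)=0,\;x(0)=x}2\int_{-\infty}^0u^Ty\,dt. \tag{2}$$

The inputs here are compactly supported $L^2$ functions. If $(A,C)$ is observable, then $Q_->0$. If $\det\Phi\not\equiv0$, the spectral factor $W_-$ of $Q_-$ can be taken square and invertible in the open right half-plane.

From now on $Q_-$ and $W_-$ refer to a minimal realization of $G$, of dimension $n$.

### 2.2 The projection and the iteration

Interpolation data of order $r$ are a controllable pair $(F,H)\in\mathbb R^{r\times r}\times\mathbb R^{r\times m}$ with $F$ Hurwitz, taken up to similarity. They determine $V$ by

$$AV+VF^T+BH^T=0. \tag{3}$$

If $F=\operatorname{diag}(-s_i)$ and $H$ has rows $b_i^T$, the columns of $V$ are $(s_iI-A)^{-1}Bb_i$. In general, $Vz$ is the state reached at time $0$ by the input $H^Te^{-F^Tt}z$, $t<0$. Hence $C_r:=CV$ does not depend on the realization.

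When $X:=V^TQV$ is nonsingular, the projection of [10] gives the model

$$A_r=-F^T-B_rH^T,\qquad B_r,\qquad C_r, \tag{4}$$

with $B_r=X^{-1}C_r^T$. We call (4), for any $B_r$ that makes $A_r$ Hurwitz, an *interpolant*; compare [11]. Two interpolants with similar pairs $(A_r,B_r)$ and $(A_r',B_r')$ are equal. Indeed, the similarity $T$ and the identity both solve $A_r'T+TF^T+B_r'H^T=0$.

From (1) and (3), with $N:=\Lambda V$,

$$\mathcal D(X):=FX+XF^T+HC_r+C_r^TH^T=N^TN. \tag{5}$$

For any symmetric $X$ with $XB_r=C_r^T$, we also have $\mathcal D(X)=-(A_r^TX+XA_r)$.

One step of IRKA-PH is the map $(F,H)\mapsto(A_r,B_r)$. This agrees with the algorithm of [10] for simple poles and remains meaningful for multiple ones. Unless stated otherwise, we *normalize* the data so that

$$F+F^T+HH^T=0.$$

Then $(F,H)$ is itself of the form (4), with $B_r=H$. Consequently

$$(F,H)\text{ is a fixed point}\iff X>0\ \text{ and }\ XH=C_r^T. \tag{6}$$

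### 2.3 The error at a fixed point

The function $\varphi(s)=I-H^T(sI-F)^{-1}H$ is inner, that is, stable and unitary on the imaginary axis. Every real rational square inner function with $\varphi(\infty)=I$ has this form.

The rows of $(sI-F)^{-1}H$ are orthonormal. Let $P_\varphi$ be the rowwise orthogonal projection onto their span, and let $\mathcal T_\varphi G$ be the stable part of $G(s)\varphi(-s)^T$. Put $B_\perp=B-VH$. Then $AV-VF=-B_\perp H^T$, which gives the standard orthogonal decomposition (see [17])

$$G=P_\varphi G+E\varphi,\qquad P_\varphi G=C_r(sI-F)^{-1}H,\qquad E=\mathcal T_\varphi G=C(sI-A)^{-1}B_\perp. \tag{7}$$

The same holds for $W$, with $\Lambda$ in place of $C$. The operators $\mathcal T_\varphi$ are contractions, and $\mathcal T_{\varphi_2\varphi_1}=\mathcal T_{\varphi_2}\mathcal T_{\varphi_1}$.

The initial value of the impulse response of the error is

$$\Delta:=CB-C_rH=\lim_{s\to\infty}sE(s).$$

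At a fixed point the reduced model is $P_\varphi G$, its spectral factor is $P_\varphi W$, and $V^TQB_\perp=0$. Therefore

$$\Delta=B_\perp^TQB_\perp\ge0,\qquad \|W-P_\varphi W\|^2=\operatorname{tr}\Delta. \tag{8}$$

A lower triangular Schur form of $F$, with the eigenvalues $-\bar\sigma_j$ in any order, gives the Blaschke–Potapov factorization [13]

$$\varphi=\beta_r\cdots\beta_1,\qquad \beta_j=I-\frac{2\operatorname{Re}\sigma_j}{s+\bar\sigma_j}v_jv_j^*,\qquad |v_j|=1.$$

In that basis the orthonormal rows are

$$b_j(s)=\frac{\sqrt{2\operatorname{Re}\sigma_j}}{s+\bar\sigma_j}\,v_j^*\beta_{j-1}(s)\cdots\beta_1(s). \tag{9}$$

A real Schur form splits $\varphi$ into two real factors along any conjugation-invariant partition of its poles.

## 3. The influence of the Hamiltonian

By (4), the realization enters the projection only through $X$. We first find all possible $X$. Let $X_-=V^TQ_-V$, computed in the minimal realization.

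**Lemma 1.** *Let $G$ be passive. A symmetric matrix $X$ equals $V^TQV$ for some realization of $G$ if and only if*

$$X\ge X_-\quad\text{and}\quad\mathcal D(X)\ge0.$$

*The realization can be taken of dimension $n+\operatorname{rank}(X-X_-)$.*

**Proof:** In every realization, $Vz$ is reached by the same past input. The response to any future input is therefore the same as in the minimal realization. The dissipation inequality and (2) give $X\ge X_-$, and (5) gives $\mathcal D(X)\ge0$.

For the converse, start from the minimal realization with $Q_-$ and its matrices $\Lambda$ and $N=\Lambda V$. Write $\mathcal D(X)=L^TL$ and $D:=X-X_-=Y^TY$, with $Y$ of full row rank. Put $S=-F^T$. By (5),

$$S^TD+DS=N^TN-L^TL. \tag{10}$$

We construct a filter $\dot\xi=A_\xi\xi+B_\xi w$ that temporarily stores part of the dissipated energy.

Let $\Pi$ be the orthogonal projector onto $(N\ker Y)^\perp$, and define $K$ by $KY=\Pi N$. Given $(\xi,w)$, choose $z$ minimizing $|w-Nz|$ subject to $Yz=\xi$. Then $w_1:=w-Nz=\Pi w-K\xi$. Set

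$$\dot\xi=YSz+K^Tw_1.$$

This does not depend on the minimizer. Indeed, if $Yz=0$ and $Nz=0$, then (10) gives first $Lz=0$ and then $DSz=0$. Thus $\dot\xi$ is a linear function of $(\xi,w)$. Taking $w=Nz$ shows that

$$YS=A_\xi Y+B_\xi N. \tag{11}$$

Since $w_1$ lies in the range of $\Pi$, (10) also yields

$$2\xi^T\dot\xi=|Nz|^2-|Lz|^2+2w_1^TNz=|w|^2-|w_1|^2-|Lz|^2. \tag{12}$$

To see that $A_\xi$ is Hurwitz, suppose $A_\xi\xi=\lambda\xi$ with $\xi\neq0$ and $\operatorname{Re}\lambda\ge0$. The complex form of (12) with $w=0$ forces $Lz=0$ and $Nz=-w_1=0$. Hence $DSz=\lambda Dz$, and (10) gives $FDz=\lambda Dz$. This is impossible, since $Dz=Y^T\xi\ne0$ and $F$ is Hurwitz.

Now drive the filter by $w=\Lambda x$:

$$A_e=\begin{bmatrix}A&0\\B_\xi\Lambda&A_\xi\end{bmatrix},\quad B_e=\begin{bmatrix}B\\0\end{bmatrix},\quad C_e=\begin{bmatrix}C&0\end{bmatrix},\quad Q_e=\begin{bmatrix}Q_-&0\\0&I\end{bmatrix}.$$

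By (12) this is a realization of $G$. By (11), the solution of (3) for it is $V_e=\begin{bmatrix}V\\Y\end{bmatrix}$. Thus $V_e^TQ_eV_e=X$. $\Box$

**Theorem 2.** *Let $G$ be passive. Let $G_r$ be an interpolant (4) that is minimal of order $r$. The projection with data $(F,H)$ produces $G_r$ from some realization of $G$ if and only if $G_r$ is passive and*

$$V^TQ_-V\le Q_{r,+}, \tag{13}$$

*where $Q_{r,+}$ is the required supply of $(A_r,B_r,C_r)$. A realization of dimension at most $n+r$ then suffices.*

**Proof:** Suppose the projection produces $G_r$. By minimality and the uniqueness noted after (4), it produces the given matrices $(A_r,B_r,C_r)$. Then $X=V^TQV$ solves (1) for the reduced model, so $X_-\le X\le Q_{r,+}$. Conversely, apply Lemma 1 to $X=Q_{r,+}>0$, and note that $X^{-1}C_r^T=B_r$. $\Box$

**Remark 3.** An $\mathcal H_2$-optimal model is in particular optimal in its output matrix, so it equals $P_\varphi G$ for its own pair $(F,H)$. Hence *an $\mathcal H_2$-optimal model is a fixed point of IRKA-PH for some realization exactly when it is passive and satisfies (13).*

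**Remark 4.** The proof of Lemma 1 is a continuous-time form of the lurking isometry argument of Nevanlinna–Pick theory [2]. The matrix $X-X_-$ plays the role of the Pick matrix.

## 4. $\mathcal H_2$ accuracy of IRKA-PH

### 4.1 A class of transfer functions

Let $\zeta=(s-1)/(s+1)$, and expand transfer functions in the orthonormal Laguerre basis:

$$E(s)=\frac{\sqrt2}{s+1}\sum_{k\ge0}E_k\zeta^k,\qquad t_j(E)=\Big(\sum_{k\ge j}\|E_k\|_F^2\Big)^{1/2},\qquad [E]=\sum_{k\ge0}(1+k)\|E_k\|_F.$$

Fix $m$, constants $a,M>0$, and $0<\varrho<1$. Let $\mathcal G$ be the class of $m\times m$ transfer functions with

$$\Phi(\omega)\ge\frac{a}{1+\omega^2}I\quad(\omega\in\mathbb R),\qquad t_j(G)\le M\varrho^j\quad(j\ge0). \tag{14}$$

The degree $n$ is unrestricted. For instance, fix $\alpha,\beta>0$. All systems with $Q=I$, $R\ge\alpha I$, $\|A\|\le\beta$ and $\alpha I\le B^TB\le\beta I$ lie in one such class, because $(A+I)(A-I)^{-1}$ is a uniformly strict contraction.

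Below, $c$ denotes positive constants that depend only on $(m,a,M,\varrho)$. Integrating the first bound in (14) gives $CB\ge\frac a2I$.

For $\operatorname{Re}s\ge0$ we have $|\zeta^k-1|\le2k/|s+1|$. Hence, with $\Delta=\lim sE(s)$,

$$\|\Delta\|\le\sqrt2[E],\qquad\|E(s)\|\le\frac{\sqrt2[E]}{|s+1|},\qquad\Big\|E(s)-\frac{\Delta}{s+1}\Big\|\le\frac{2\sqrt2[E]}{|s+1|^2}. \tag{15}$$

In particular $\|\Phi(\omega)\|\le c/(1+\omega^2)$ on $\mathcal G$, since $CB$ is symmetric.

### 4.2 A sign test for fixed points

By (8), a fixed point must have $\Delta=\Delta^T\ge0$. For accurate models with poles of moderate size, this condition is also sufficient, up to a term quadratic in the error.

**Theorem 5.** *There is a constant $c_1$, depending only on $\mathcal G$, with the following property. Let $G\in\mathcal G$, let $(F,H)$ be normalized, and put $\eta=[\mathcal T_\varphi G]$ and $\nu=1+\|F\|$. If $\eta>0$ and*

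$$\Delta=\Delta^T\ge c_1\nu^3\eta^2I, \tag{16}$$

*then $G_r=P_\varphi G$ is passive and is a fixed point of IRKA-PH for a realization of dimension $n+r$. For this realization $X=Q_{r,+}$ and $\|X^{-1}\|\le c\nu^3$.*

**Proof:** By (15) and (16), $\nu^3\eta\le\sqrt2/c_1$, which is as small as we wish. In particular $C_rH=CB-\Delta\ge\frac a4I$. We also have $\|C_r\|\le\|G\|\le M$ and $\|H\|^2\le2\nu$.

Treating $|\omega|\le2\nu$ and $|\omega|>2\nu$ separately gives

$$\|I-\varphi(i\omega)\|\le c\nu/|1+i\omega|. \tag{17}$$

By (7), (15), (17) and the symmetry of $\Delta$, the function $\Phi_r=G_r+G_r^*$ satisfies

$$\|\Phi-\Phi_r\|\le\frac{c\nu\eta}{1+\omega^2},\qquad\text{and hence}\qquad\Phi_r\ge\frac{3a}{4(1+\omega^2)}I. \tag{18}$$

Thus $G_r$ is passive and $Q_{r,+}$ exists. We show that $D=Q_{r,+}-X_-$ is positive definite.

*The kernel of $C_r$.* Let $C_rz_0=0$. Let $u=u_-+u_+$, where $u_-$ is supported in $t<0$ and steers the reduced model from rest to $z_0$, and $u_+$ is supported in $t>0$. Let $x_r$ be the reduced state. Define $f$ by $\dot f+f=u$, $f(-\infty)=0$, and write $\|u\|_{-1}=\|f\|$.

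Integration by parts gives

$$z_0=Hf(0)+(I+F)\int_{-\infty}^0e^{-Ft}Hf\,dt.$$

The last term has norm at most $\nu\|f\|$, because the controllability Gramian is $I$. Applying $C_r$ gives $|f(0)|\le c\nu\|f\|$, and then $|z_0|\le c\nu^{3/2}\|f\|$. The same filter maps $u_+$ to $f(t)-f(0)e^{-t}$ on $t>0$. Together with (17), this shows

$$\|u_+\|_{-1}+\|H^Tx_r\|\le c\nu\|f\|.$$

Start the full model at $Vz_0$ and apply $u_+$. The difference $d=x-Vx_r$ obeys

$$\dot d=Ad+B_\perp(u_+-H^Tx_r),\qquad d(0)=0.$$

So on $t>0$ the two outputs differ by the response of $E$ to $u_+-H^Tx_r$. By (15), on the imaginary axis $\|E+E^*\|\le c\eta/(1+\omega^2)$ and $\|E\|\le c\eta/|1+i\omega|$. The supplies $2\int_0^\infty u^Ty\,dt$ of the two models therefore differ by at most

$$c\eta\|u_+\|_{-1}\big(\|u_+\|_{-1}+\|H^Tx_r\|\big)\le c\eta\nu^2\|f\|^2.$$

By (18), the total supply to the reduced model is at least $\frac{3a}4\|f\|^2$. Hence the past supply to the reduced model plus the future supply to the full model is at least $\frac a2\|f\|^2$. Taking the infimum over $u_\pm$ and using (2),

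$$z_0^TDz_0\ge|z_0|^2/(c\nu^3). \tag{19}$$

*The range of $H$.* Let $e(t)$ be the impulse response of $E$. Start the full model at $B_\perp v$ and apply $u=\dot f+f$ with $f(0)=0$. The supply is at least

$$a\|f\|^2+2\int_0^\infty f^T(e-\dot e)v\,dt.$$

By (15), $\|e-\dot e\|\le c\eta$. So (2) gives $B_\perp^TQ_-B_\perp\le c\eta^2I$. Also $X_-\le cI$, since $Vz$ is reached by an input of norm $|z|$ and $\Phi$ is bounded.

From $Q_{r,+}H=C_r^T$ and $Q_-B=C^T$ we obtain

$$DH=V^TQ_-B_\perp,\qquad H^TDH=\Delta-B_\perp^TQ_-B_\perp.$$

In particular $\|DH\|\le c\eta$. Every $z$ can be written as $z_0+Hv$ with $C_rz_0=0$. For large $c_1$, (16) and (19) now give

$$z^TDz\ge\frac{|z_0|^2}{c\nu^3}+\frac12v^T\Delta v. \tag{20}$$

Thus $D>0$. Lemma 1 with $X=Q_{r,+}$, together with (6), provides the realization. Finally, $z^TXz=z_0^TXz_0+v^TC_rHv\ge|z|^2/(c\nu^3)$. $\Box$

### 4.3 The best realizations

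An optimal model may have $\Delta$ of the wrong sign, and for $m>1$ its $\Delta$ need not be symmetric. Both defects can be repaired with $m$ additional poles.

**Theorem 6.** *There is $\varepsilon_0>0$, depending only on $\mathcal G$, with the following property. Let $G\in\mathcal G$ and $0<\varepsilon\le\varepsilon_0$. Suppose some stable model of order $r$, not necessarily passive, approximates $G$ with $\mathcal H_2$ error at most $\varepsilon$. Then $G$ has a realization of dimension at most $n+r+m$ for which IRKA-PH has a fixed point $\widetilde G$ of order at most $r+m$ with*

$$\|G-\widetilde G\|\le\Big(1+\frac1{\log(1/\varepsilon)}\Big)\varepsilon.$$

*The iteration converges locally to this fixed point, with convergence factor at most $\varepsilon^{1/3}$.*

**Proof:** Put $\ell=\log(1/\varepsilon)$ and $\theta=\ell^{-10}$. Write $p\lesssim q$ for $p\le c\ell^cq$. We need two estimates.

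First, $t_j(E)=\|\mathcal T_{\zeta^jI}E\|$, and $\mathcal T_{\zeta^jI}$ commutes with every $\mathcal T_\varphi$. So $t_j(\mathcal T_\varphi G)\le M\varrho^j$ for every inner $\varphi$, real or complex. Splitting the series for $[E]$ at $k=\lceil c\ell\rceil$ gives

$$[E]\le c\ell^{3/2}\|E\|+c\varepsilon^2\qquad\text{whenever }t_j(E)\le3M\varrho^j\text{ for all }j. \tag{21}$$

Second, call a normalized pair *tame* if its order is $\lesssim1$ and its eigenvalues satisfy $|\lambda|+|\operatorname{Re}\lambda|^{-1}\lesssim1$. For a tame pair,

$$\|F\|+\|H\|\lesssim1,\qquad\|e^{Ft}\|\le2e^{-t/\kappa}\ \text{ with }\kappa\lesssim1. \tag{22}$$

The first bound follows from the Schur form and $\|H\|_F^2=-2\operatorname{tr}F$.

For the second we use a triangularity argument as in [6]. In the Schur basis, the inverse of $-(I\otimes F+\bar F\otimes I)$ is triangular, has positive semidefinite Hermitian part, and has diagonal entries $\lesssim1$ in modulus. The $2\times2$ principal minors of its Hermitian part show that all its entries are $\lesssim1$. So $\Omega=\int_0^\infty e^{F^Tt}e^{Ft}dt$ has norm $\lesssim1$. Since $e^{Ft}$ is a contraction semigroup, $t\|e^{Ft}\|^2\le\|\Omega\|$, and (22) follows.

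*Step 1: removing extreme poles.* We may assume $r\le c\ell$, since otherwise a truncated Laguerre series is an approximant of lower order. Let $\varphi_0$ be the inner function of the approximant. By (7), $\|\mathcal T_{\varphi_0}G\|\le\varepsilon$.

Factor $\varphi_0=\varphi_b\varphi_1$ into real inner factors, where $\varphi_1$ has those poles $-\bar\sigma$ for which

$$1-|\zeta(\sigma)|^2=\frac{4\operatorname{Re}\sigma}{|\sigma+1|^2}\ge\theta.$$

Apply the elementary factors $\beta$ of $\varphi_b$ one at a time to $E^{(1)}:=\mathcal T_{\varphi_1}G$. By (15) and (21), each application satisfies

$$\|E\|^2-\|\mathcal T_\beta E\|^2=2\operatorname{Re}\sigma\,|E(\sigma)v|^2\le\theta[E]^2\le c\ell^{-7}(\|E\|^2+\varepsilon^4).$$

There are at most $c\ell$ factors, so $\|E^{(1)}\|\le(1+c\ell^{-6})\varepsilon$.

*Step 2: rotating the initial value.* Let $\Delta_1=\lim sE^{(1)}(s)$. By the polar decomposition, there is an orthogonal $U$ with $\Delta_1U^T$ symmetric positive semidefinite. Define a real inner function $\chi$ on the blocks of the real normal form of $U$:

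- On an eigenvalue $1$, or a rotation by an angle less than $\theta$, take the identity.
- On an eigenvalue $-1$, take $\zeta(\theta s)$.
- On a rotation by $\gamma\in[\theta,\pi)$, take $(\theta sI-O^T)(\theta sI+O)^{-1}$, where $O$ is the rotation by $(\pi-\gamma)/2$.

Then $\chi$ has degree at most $m$ and $\chi(\infty)=I$. Its poles have modulus $1/\theta$ and real part at most $-1/4$. Moreover,

$$\|\chi(i\omega)-U\|\le\theta+c\min(\theta|\omega|,1).$$

Put $\varphi_2=\chi\varphi_1$ and $E^{(2)}=\mathcal T_{\varphi_2}G$. The pair $(F_2,H_2)$ of $\varphi_2$ is tame, and $\|E^{(2)}\|\le\|E^{(1)}\|$. By (15), $\|E^{(2)}-E^{(1)}U^T\|\le c\theta^{1/2}[E^{(1)}]$. Using (21) twice, we see that $\Delta_2=\lim sE^{(2)}(s)$ satisfies

$$\|\Delta_2-\Delta_*\|\le c\ell^{-2}\varepsilon,\qquad\text{where }\ \Delta_*:=\Delta_1U^T+\varepsilon^{3/2}I.$$

*Step 3: reaching $\Delta_*$ exactly.* We use a matrix Frostman shift. For real $\Gamma$ with $\|\Gamma\|\le\varepsilon$, the Möbius map [13]

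$$\mathcal M(Z)=\Gamma^T+(I-\Gamma^T\Gamma)^{1/2}Z(I+\Gamma Z)^{-1}(I-\Gamma\Gamma^T)^{1/2}$$

preserves contractions and unitary matrices. So $\varphi_\Gamma=\mathcal M(I)^T\mathcal M(\varphi_2)$ is real and inner, with $\varphi_\Gamma(\infty)=I$.

This function has a state-space form with matrix $F_2+H_2(I+\Gamma)^{-1}\Gamma H_2^T$, which differs from $F_2$ by $\lesssim\varepsilon$. Hence its degree is at most $r+m$, and by (22) its normalized pair is tame.

On the imaginary axis,

$$\varphi_\Gamma^*=\big(\Gamma+\varphi_2^*-\varphi_2^*\Gamma^T\varphi_2^*+O(\varepsilon^2)\big)\mathcal M(I),\qquad\mathcal M(I)=I+O(\varepsilon).$$

The stable part of $G\varphi_2^*\Gamma^T\varphi_2^*$ is $\mathcal T_{\varphi_2}(E^{(2)}\Gamma^T)$, which has norm at most $c\varepsilon^2$. Therefore

$$\|\mathcal T_{\varphi_\Gamma}G-E^{(2)}-G\Gamma\|\le c\varepsilon^2. \tag{23}$$

By (21), the corresponding initial value is $\Delta(\Gamma)=\Delta_2+CB\,\Gamma+O(\ell^{3/2}\varepsilon^2)$. It is continuous in $\Gamma$, because the Laguerre coefficients are continuous and have uniformly small tails.

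The map $\Gamma\mapsto\Gamma-(CB)^{-1}(\Delta(\Gamma)-\Delta_*)$ thus sends the ball of radius $\varepsilon$ into the ball of radius $c\ell^{-2}\varepsilon$. Brouwer's theorem gives a $\Gamma$ in the smaller ball with $\Delta(\Gamma)=\Delta_*$.

Let $\varphi=\varphi_\Gamma$, with normalized pair $(F,H)$, and let $\widetilde G=P_\varphi G$. By (23), $\|G-\widetilde G\|\le(1+c\ell^{-2})\varepsilon$. We have $\nu\lesssim1$, $\eta\lesssim\varepsilon$ and $\Delta=\Delta^T\ge\varepsilon^{3/2}I$. So (16) holds for small $\varepsilon$. Theorem 5 provides a realization for which $\widetilde G$ is a fixed point and $\|X^{-1}\|\lesssim1$.

*Step 4: local convergence.* This step applies to any realization for which $(F,H)$ is a fixed point and $\|X^{-1}\|\lesssim1$.

Parametrize nearby data by $(F_Z,H_Z)=(F-ZH^T,\,H+Z)$, with $Z\in\mathbb R^{\deg\varphi\times m}$. This is a chart on similarity classes. A nearby pair $(F',H')$ has coordinate $Z=T^{-1}H'-H$, where $F'T+TF^T+H'H^T=0$.

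Let $h$ and $w$ be the impulse responses of $G$ and $W$, and let $k_Z(t)=H_Z^Te^{F_Z^Tt}$. One step of the iteration computes

$$C_r(Z)=\int_0^\infty hk_Z\,dt,\qquad N(Z)=\int_0^\infty wk_Z\,dt.$$

It then solves (5) for $X$ and forms (4). Neither formula requires normalized data. So the new coordinate is $\Psi(Z,C_r(Z),N(Z))$, where $\Psi$ is smooth near the fixed point. There its partial derivatives in the last two arguments are $\lesssim1$ in Frobenius norm. This follows from (22), from $\|X^{-1}\|\lesssim1$, and from $\|N\|_F\le\|W\|\le c$.

Now replace $h$ and $w$ by the impulse responses $h_r$ and $w_r$ of $P_\varphi G$ and $P_\varphi W$. The values $C_r(0)$ and $N(0)$ do not change. The resulting map is IRKA-PH applied to the reduced realization $(F,H,C_r,X)$ itself. For that realization $V$ is square and invertible near $Z=0$, so the map is identically zero.

Subtract the derivatives of the two maps at $Z=0$. By (22), the derivative of $Z\mapsto k_Z\in L^2$ is $\lesssim1$. Using (8), the Jacobian of IRKA-PH therefore has norm

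$$\lesssim\|h-h_r\|+\|w-w_r\|=\|G-\widetilde G\|+(\operatorname{tr}\Delta)^{1/2}\lesssim\varepsilon^{1/2}.$$

This is less than $\varepsilon^{1/3}$ for small $\varepsilon$. $\Box$

**Remark 7.** Local convergence of IRKA for single-port state-space-symmetric systems, which is the case $J=0$, was proved in [7]. Step 4 needs no symmetry. It rests on a small-residual mechanism that is familiar from the Steiglitz–McBride iteration [14].

**Remark 8.** Theorem 6 also bounds the structured approximation problem posed in [10]. On $\mathcal G$, the best port-Hamiltonian error of order at most $r+m$ is at most $1+o(1)$ times the best unstructured error of order $r$, as the latter tends to zero.

### 4.4 The worst realizations

The next result needs no strict passivity.

**Theorem 9.** *Let $G$ be passive, $r\ge1$ and $\varepsilon>0$. There is a realization of $G$ for which every fixed point $G_r$ of IRKA-PH of order at most $r$ satisfies $\|G_r\|\le\varepsilon$, and hence $\|G-G_r\|^2\ge\|G\|^2-\varepsilon^2$.*

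**Proof:** Choose $M,\varrho$ so that the second bound in (14) holds. The constants below do not involve $a$.

Start from the minimal realization with $Q_-$, and feed $\Lambda x$ into a normalized state-space form of the inner function $\zeta^kI$. With the Hamiltonian $\operatorname{diag}(Q_-,I)$, the cascade is a realization of $G$. Its spectral factor is $W=\zeta^kW_-$.

At a fixed point for any realization, $P_\varphi W$ is a spectral factor of $G_r=P_\varphi G$. Therefore

$$2\|G_r\|^2=2\langle G,G_r\rangle=\frac1{2\pi}\int\operatorname{tr}(\Phi\Phi_r)\,d\omega\le c\|P_\varphi W\|^2. \tag{24}$$

It suffices to show that $\|P_\varphi(\zeta^kW_-)\|\to0$ as $k\to\infty$, uniformly over $\varphi$ of degree at most $r$.

Fix $0<\theta<1$. In (9), put $\alpha_j=\zeta(\sigma_j)$ and list first the poles with $1-|\alpha_j|^2\ge\theta$. For these indices, $(s+1)b_j$ is analytic in $|\zeta|\le1+\theta/4$ and bounded there in terms of $r$ and $\theta$. The first $k$ Laguerre coefficients of $W$ vanish. So the coefficient of $W$ along $b_j$ is at most $\|W\|\,t_k(b_j)$, which tends to zero uniformly.

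For the remaining indices, use $\|W(i\omega)\|_F^2=\operatorname{tr}\Phi\le c/(1+\omega^2)$. The coefficient along $b_j$ is at most

$$c\sqrt{1-|\alpha_j|^2}\oint_{|\zeta|=1}\frac{|d\zeta|}{|1-\bar\alpha_j\zeta|}\le c\,\theta^{1/3}.$$

Choose first $\theta$ small and then $k$ large. The choice depends only on $m,M,\varrho,r,\varepsilon$. $\Box$

## 5. Changing only the Hamiltonian

In practice one keeps $(A,B,C)$ and varies only $Q$, as in [4, 5]. We show that a sufficiently rich minimal state space can replace the auxiliary states.

Let $(A,B,C)$ be minimal, with controllability Gramian $P$. Its inner function is $\psi(s)=I-B^TP^{-1}(sI-A)^{-1}B$. Put

$$\mu(G)=\max_{|\zeta(s)|\le1/2}\|\psi(s)\|.$$

For $m=1$ and $G\in\mathcal G$, the function $\psi$ is a Blaschke product whose $n$ zeros lie in $|\zeta|\le\varrho$. Hence

$$\mu(G)\le\Big(\frac{1+2\varrho}{2+\varrho}\Big)^n.$$

**Theorem 10.** *For each $r$ and each sufficiently small $\varepsilon$ there is $\mu_0>0$, depending only on $r$, $\varepsilon$ and $\mathcal G$, with the following property. If $G\in\mathcal G$ and $\mu(G)\le\mu_0$, then the realizations in Theorems 6 and 9 can be chosen as $(A,B,C,Q)$ with the given minimal $(A,B,C)$. For $m=1$ this holds for all $G\in\mathcal G$ of sufficiently large degree.*

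**Proof:** *Approximating a spectral factor.* Let $W$ be the spectral factor of any realization of $G$, and suppose $t_j(W)\le M'\varrho'^j$ with $\varrho'<1$.

The Taylor coefficients of $\psi$ in $\zeta$ satisfy $\|\psi_j\|\le\min(1,2^j\mu)$. The Laguerre coefficients of $\mathcal T_\psi W$ are $\sum_jW_{k+j}\psi_j^T$. The sum of their norms is at most

$$\tau:=M'\sum_{j,k\ge0}\varrho'^{\,j+k}\min(1,2^j\mu),$$

which tends to zero with $\mu$. By (7), $\|(W-P_\psi W)(i\omega)\|_F\le\sqrt2\tau/|1+i\omega|$. By (14), the function

$$W^{(1)}=\frac{P_\psi W}{1+\tau\sqrt{2/a}}=\Lambda_1(sI-A)^{-1}B$$

therefore satisfies $W^{(1)*}W^{(1)}\le\Phi$.

Let $Q_1$ be the observability Gramian of $(A,\Lambda_1)$. The system $(A,B,C-B^TQ_1)$ is passive, since its function $\Phi$ is $\Phi-W^{(1)*}W^{(1)}$. So (1) for this system has a solution $Q_2\ge0$, with a spectral factor $W^{(2)}$ satisfying $\|W^{(2)}\|^2=\|W\|^2-\|W^{(1)}\|^2$.

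Then $Q_1+Q_2$ is a Hamiltonian for $(A,B,C)$, and its spectral factor satisfies

$$\left\|\begin{bmatrix}W^{(1)}\\W^{(2)}\end{bmatrix}-\begin{bmatrix}W\\0\end{bmatrix}\right\|\to0\quad\text{as }\mu\to0. \tag{25}$$

The rate depends only on $M'$, $\varrho'$ and $\mathcal G$.

*Uniform decay for $W_-$.* Put $\widehat W(\zeta)=(s+1)W_-(s)$. By (14) and the maximum principle, $\|\widehat W^{-1}\|\le a^{-1/2}$ in the unit disc. Moreover,

$$\widehat W(1/\zeta)^T\,\widehat W(\zeta)=(1-s^2)\big(G(s)+G(-s)^T\big).$$

The right side is bounded by $c$ on $|\zeta|=\varrho^{-1/2}$, and hence so is $\widehat W$. The poles of $\widehat W$ are poles of $G$ and lie outside this circle. Cauchy's estimates give $t_j(W_-)\le c\varrho^{j/2}$.

*Theorem 9.* Apply (25) to $W=\zeta^kW_-$. Since $P_\varphi$ is a contraction, (24) gives the assertion.

*Theorem 6.* Let $(F,H)$ be the tame pair from Step 3, and let $\Omega$ solve $F^T\Omega+\Omega F=-I$. By (18) and (22), the system $(F,H,C_r-\delta H^T\Omega)$ is passive for some $\delta>0$ with $\delta^{-1}\lesssim1$. Adding $\delta\Omega$ to its required supply gives a matrix $X_1\ge0$ with $X_1H=C_r^T$ and $\mathcal D(X_1)\ge\delta I$.

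Put $X_0=(1-\varepsilon^3)Q_{r,+}+\varepsilon^3X_1$. Then $X_0H=C_r^T$ and $\|X_0^{-1}\|\lesssim1$. Also $X_1\le Q_{r,+}\le cI$, because $\Phi_r$ is bounded. By (20), every symmetric $X$ with $\|X-X_0\|_F\le\varepsilon^4$ satisfies

$$\varepsilon^2I\le X-X_-\le cI,\qquad\mathcal D(X)\ge\varepsilon^4I.$$

Apply Lemma 1 to such an $X$. The matrix $Y$ is invertible, and the filter matrices are bounded in terms of $\varepsilon$ and $\mathcal G$. By (12), $A_\xi+A_\xi^T\le-(\varepsilon^4/c)I$. The new spectral factor is $\Theta W_-$, where $\Theta$ is the proper transfer function of the filter from $w$ to $(w_1,Lz)$. Its Laguerre coefficients therefore decay geometrically, with constants depending only on $\varepsilon$ and $\mathcal G$.

By (5), the matrix $V^TQV$ depends continuously on the spectral factor through $N=\int_0^\infty wH^Te^{F^Tt}dt$. By (22) this dependence is uniform. Consider the compact convex set

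$$\mathcal X=\{V^TQV:\ Q\text{ is a Hamiltonian for }(A,B,C)\}.$$

For small $\mu$, (25) shows that $\mathcal X$ comes within $\varepsilon^4/2$ of every point of the ball of radius $\varepsilon^4$ about $X_0$. No hyperplane can then separate $X_0$ from $\mathcal X$, so $X_0\in\mathcal X$. For the corresponding $Q$, the pair $(F,H)$ is a fixed point by (6), and Step 4 applies. $\Box$

## 6. Examples

### 6.1 Exact optimality without the range condition

Let $Q=I$, $C=B^T$ and

$$A=\begin{bmatrix}-1&2&1\\-2&-1&8\\0&-8&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\\0\end{bmatrix}.$$

Then $R>0$. With $p=s+1$,

$$G(s)=\frac{2p^2+56}{p^3+68p-16}.$$

Two poles are nonreal, so no realization has $J=0$. Since $(I-A)^{-1}B=(\frac12,0,0)^T$, the model $G_1(s)=1/(s+1)$ is a fixed point of IRKA-PH. The range condition of [10] fails, because $(I-A^T)^{-1}B=(\frac12,0,\frac14)^T$.

Nevertheless $G_1$ is the global $\mathcal H_2$ optimum of order one. The least squared error with pole $-\sigma$ is $\|G\|^2-2\sigma G(\sigma)^2$. With $p=\sigma+1$, the derivative of $\sigma G(\sigma)^2$ has the sign of

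$$(2-p)\big((p^2-32)^2+656-80p\big).$$

The second factor is positive. For $p\le8$ we have $656>80p$, and for $p>8$ we have $(p^2-32)^2>16p^2>80p$. So $\sigma=1$ is the unique maximizer.

### 6.2 The additional state is necessary

Let $m=1$ and $L_k=\sqrt2\zeta^k/(s+1)$. For small $\varepsilon$, the functions

$$G=\frac1{s+1}-\varepsilon L_2$$

lie in one class $\mathcal G$. The first-order model $1/(s+1)$ has error $\varepsilon$.

Let $g/(s+\sigma)$ be a fixed point for any realization, with error at most $2\varepsilon$. Then $(g,\sigma)=(1,1)+O(\varepsilon)$, so

$$\frac g{s+\sigma}=\frac1{s+1}+\varepsilon(xL_0+yL_1)+O(\varepsilon^2),\qquad g-1=\sqrt2\,\varepsilon(x+y).$$

By (8), $g\le CB=1-\sqrt2\varepsilon$. Thus $x+y\le-1$ and $x^2+y^2\ge\frac12$. The error is therefore at least $(\sqrt{3/2}-o(1))\varepsilon$. Hence for $m=1$ the order $r+1$ in Theorem 6 cannot be replaced by $r$.

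## 7. Conclusions

As the realization varies, the structure-preserving projection produces exactly those stable minimal passive interpolants whose required supply dominates the available storage of the full model. On the class (14), this criterion reduces, up to a quadratic term, to the sign of the error in the first Markov parameter. At small tolerances, the same transfer function then has a realization on which IRKA-PH asymptotically attains the optimal unstructured error with at most $m$ additional states, and a realization on which all its fixed points of that order are nearly zero.

The convergence in Theorem 6 is local. The class (14) excludes the mass-spring-damper and ladder examples of [10], where $\Phi$ degenerates at $\omega=0$ and $\omega=\infty$, respectively. Theorems 2 and 9 do apply to them. We do not know whether Theorem 6 extends to such systems, or whether all $m$ additional states are needed when $m>1$.
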